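\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aave}{\overline{A}^{\text{ave}}}
\newcommand{\Apk}{\overline{A}^{\text{p}}}
\newcommand{\Aaveopt}{\overline{A}^{\text{ave}\ast}}
\newcommand{\Apkopt}{\overline{A}^{\text{p}\ast}}
\newcommand{\cyc}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Beating Factor Two for Age Minimization under General Interference
and Independent Channel Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) records how old the newest update held by a
destination is. We study weighted AoI minimization in a single-hop network
with active sources and arbitrary interference constraints. Channels are
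i.i.d.\ over time, and the scheduler knows their statistics but not their
current state. Here, an age-based policy was known to be within factor $4$ of
the optimal average age, and a stationary randomized policy within factor $2$.
We show that factor $2$ can be beaten when links have independent errors. We
propose a mixed policy, which follows the stationary policy in most slots and
schedules a max-weight set in the others. If every link suffers errors of
probability at least $\eps$ that are independent of the other links, then its
average age is at most $2-\eps^2/75$ times the optimum, whatever the network
size, weights, and interference constraints. Its peak age is at most $25/24$
times the optimum. For $\eps=0$ the factor for average age remains $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A destination that tracks a remote source is only as well informed as its
newest update. Age of information (AoI), the time since that update was
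generated, makes this precise~\cite{Kaul12}; see~\cite{Survey} for a survey.
In a wireless network, interference limits which links may transmit together
and transmissions can fail, so the ages depend on how links are scheduled.

Optimal scheduling is a Markov decision problem whose state space grows
exponentially with the number of links. Research has therefore focused on
simple policies with provable guarantees. For general interference constraints
and unknown channel state, Talak, Kadota, Karaman, and Modiano~\cite{TKKM18}
showed that a max-weight policy, with weights quadratic in age, is within
factor $4$ of both the optimal peak age and the optimal average age. Talak,
Karaman, and Modiano~\cite{TKM20} showed that a stationary randomized policy
minimizes peak age and is within factor $2$ of the optimal average age. For
broadcast networks, where one link is active at a time, factor $2$ appears
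in~\cite{KSUSM18}. For such networks, Kadota and Modiano~\cite{KM21} proved
that a max-weight policy with weights linear in age is no worse than the best
stationary policy.

Sharper results are known under special constraints. These include an
approximation scheme for error-free data broadcast~\cite{KSY00}, and the
asymptotic optimality of Whittle's index policy when only the number of active
links is limited~\cite{MKAE21}. For general interference, however, $2$ is the
best factor we know of, and a recent extension to multiple access
points~\cite{RNT26} also obtains factors of at least $2$. There are two
obstacles. The stationary policy can really lose a factor approaching $2$, and
the standard lower bound on the optimal age can be off by the same factor.

In this paper, we go below factor $2$ under arbitrary interference
constraints, provided that the links have independent errors. Our
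\emph{mixed policy} $\pi_M$ flips a biased coin in each slot. It usually
follows the stationary policy of~\cite{TKM20}, and otherwise schedules a
max-weight set with the linear weights of~\cite{KM21}. It uses only the
current ages, the optimal stationary distribution, and an exact max-weight
computation of the kind needed in~\cite{TKKM18}.

We prove that $\pi_M$ is within factor $2-\bar\eps^{\,2}/75$ of the optimal
average age, where $\bar\eps$ is a weighted mean of the probabilities of
independent errors. It is also within factor $25/24$ of the optimal peak age.
This improves both factors of $4$ in~\cite[Theorem~3]{TKKM18}. To our
knowledge, it is the first guarantee for a policy of this complexity that stays
bounded away from $2$ over all network sizes, weights, and interference
constraints, for a fixed positive error probability. The gain over $2$ is
numerically small, and it vanishes when $\bar\eps=0$.

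The proof compares the max-weight decisions with those of an arbitrary policy
that runs in a \emph{shadow network}. The shadow runs at double speed and
reuses the real channel outcomes, most recent first. Comparing max-weight with
another feasible decision is standard~\cite{Neely10}, as is reading random
outcomes from a stack~\cite{LS20}, and coupled virtual systems have been used
for restless bandits~\cite{HXCW23}. What is new here is a coupling under which
any policy with regular deliveries must favor the links that are old in the
real network.

\section{System Model}
\label{sec:model}
We use the model of~\cite{TKKM18}. There is a finite set $E$ of links and a
collection $\mathcal{A}$ of feasible activation sets $m\subseteq E$. Every link
lies in some feasible set, and $\mathcal{A}$ is otherwise arbitrary. Time is
slotted. We set $U_e(t)=1$ if link $e$ is activated in slot $t$, and $U_e(t)=0$
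otherwise. The channel state is $S_e(t)\in\{0,1\}$, and link $e$
\emph{delivers} in slot $t$ if $U_e(t)S_e(t)=1$. The vectors $\mathbf{S}(t)$
are i.i.d.\ over time, with $\gamma_e=\pr{S_e(t)=1}>0$.

To separate independent errors from shared ones, we write
\begin{equation}
S_e(t)=C_e(t)Z_e(t),\qquad \eps_e=\pr{Z_e(t)=0}.
\end{equation}
The binary vectors $\mathbf{C}(t)$ are i.i.d.\ over time, with any joint
distribution across links. The binary variables $Z_e(t)$ are independent across
links and slots, and independent of $\mathbf{C}$. Every channel has such a
representation with $Z\equiv1$. In the usual case of channels that are
independent across links~\cite{TKM20}, we take $C\equiv1$, so that
$\eps_e=1-\gamma_e$. The scheduler knows $\gamma_e$ and $\eps_e$.

Sources are active, that is, every transmission carries a fresh update. The age
of link $e$ starts at $A_e(0)=1$ and satisfies
\begin{equation}\label{eq:age}
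A_e(t+1)=1+A_e(t)-U_e(t)S_e(t)A_e(t).
\end{equation}
Its average and peak age are
\begin{equation}
\Aave_e=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\EX{A_e(t)},\qquad
\Apk_e=\limsup_{n\to\infty}
\frac{\EX{\sum_{t=0}^{n-1}U_e(t)S_e(t)A_e(t)}}
     {\EX{\sum_{t=0}^{n-1}U_e(t)S_e(t)}}.
\end{equation}
Given weights $w_e>0$, the network ages are $\Aave=\sum_e w_e\Aave_e$ and
$\Apk=\sum_e w_e\Apk_e$.

\subsection{Scheduling Policies}
A \emph{causal} policy selects $m_t\in\mathcal{A}$ using past decisions, past
channel states, and its own randomness. It does not see $\mathbf{S}(t)$. As
in~\cite{TKKM18,TKM20}, the optimal ages $\Aaveopt$ and $\Apkopt$ are infima
over the causal policies whose link activation frequencies exist and are
positive. Our average age guarantee will in fact hold against every causal
policy.

\subsection{Stationary Policies}
A stationary policy draws $m_t$ independently in each slot from a distribution
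$\mathbf{x}$ on $\mathcal{A}$. Its activation frequencies
$f_e=\sum_{m\ni e}x_m$ range over $\mathcal{F}$, the convex hull of the
indicator vectors of the feasible sets. Let $\mathbf{f}^\ast$ minimize
$\sum_e w_e/(\gamma_ef_e)$ over $\mathcal{F}$. Let $\mathbf{x}^\ast$ be a
distribution with these frequencies, and $\pi_C$ the resulting policy. The
following result is from~\cite{TKM20}; see also~\cite[Theorem~1]{TKKM18}.

\begin{framed}
\begin{theorem}\label{thm:stationary}
Let $q_e=\gamma_ef^\ast_e$. Then
\begin{equation}\label{eq:known}
\Apkopt=\sum_{e\in E}\frac{w_e}{q_e}=\Apk(\pi_C)=\Aave(\pi_C)
\le2\Aaveopt-\sum_{e\in E}w_e.
\end{equation}
\end{theorem}
\end{framed}

Let $p_e=w_e/(q_e\Apkopt)$ be the share of link $e$ in this sum, so that
$\sum_ep_e=1$. A bar over a lower-case link quantity denotes its mean under
$\mathbf{p}$. For example,
\begin{equation}
\bar\eps=\sum_{e\in E}p_e\eps_e\ge\min_{e\in E}\eps_e,\qquad
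\bar q=\frac{1}{\Apkopt}\sum_{e\in E}w_e.
\end{equation}
At $\mathbf{f}^\ast$, the derivative of the objective in the direction of any
feasible set is nonnegative. This gives the optimality condition
of~\cite[Theorem~4]{TKM20}:
\begin{equation}\label{eq:kkt}
\sum_{e\in m}\frac{p_e}{f_e^\ast}\le1\qquad\text{for all }m\in\mathcal{A}.
\end{equation}

Channel errors remove neither of the obstacles in Section~\ref{sec:intro}. Take
$N$ independent links with unit weights and success probability $\gamma$, of
which one may be active at a time. Then $\Aave(\pi_C)=N^2/\gamma$, while serving
the links in turn, each until it delivers, gives $N(N+1)/(2\gamma)$. The ratio
tends to $2$ for every $\gamma$. On the other hand, for $N=1$ the optimal
average age is $1/\gamma$, while~\eqref{eq:known} only certifies
$(1+\gamma)/(2\gamma)$. This ratio tends to $2$ as $\gamma\to0$. We therefore
need both a different policy and a different way to compare it with the
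optimum.

\section{Mixed Policy}
\label{sec:policy}
The policy sets aside a small fraction of the slots for old links.

\begin{framed}
\noindent\textbf{Mixed Policy $\pi_M$.} Let $\eta=\bar\eps/25$ and $b=1-\eta$.
In each slot $t$, flip an independent coin.
\begin{enumerate}
\item With probability $b$, the slot is \emph{stationary}: draw $m_t$ from
$\mathbf{x}^\ast$.
\item With probability $\eta$, the slot is \emph{max-weight}: activate
\begin{equation}
m_t=\arg\max_{m\in\mathcal{A}}\sum_{e\in m}\frac{w_e}{f^\ast_e}A_e(t),
\end{equation}
breaking ties by a fixed order on $\mathcal{A}$.
\end{enumerate}
\end{framed}

Let $K_e(t)=A_e(t)$ if slot $t$ is max-weight and link $e$ delivers in it, and
$K_e(t)=0$ otherwise. This is the age removed by the max-weight rule. For a
horizon of $n$ slots, define
\begin{equation}
a_e=\frac{q_e}{n}\sum_{t=0}^{n-1}\EX{A_e(t)},\qquad
k_e=\frac1n\sum_{t=0}^{n-1}\EX{K_e(t)}.
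\end{equation}
We suppress the dependence on $n$, and write $o(1)$ for terms that vanish as
$n\to\infty$ with the network fixed. The first inequality in the next lemma is
a form of the age conservation law of~\cite{TKKM18}.

\begin{framed}
\begin{lemma}\label{lem:compare}
Let $\mathbf{V}(t)\in\mathcal{F}$ be any random vectors defined on the same
probability space as the network under $\pi_M$, and let
\begin{equation}\label{eq:v}
v_e=\frac1n\sum_{t=0}^{n-1}\EX{\gamma_eV_e(t)A_e(t)}.
\end{equation}
Then $b\bar a+\bar k\le1$ and $\bar k\ge\eta\bar v$. Moreover,
$\bar a\to\Aave(\pi_M)/\Apkopt$ as $n\to\infty$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:compare}.
\end{IEEEproof}

The choice $\mathbf{V}(t)=\mathbf{f}^\ast$ gives $\bar v=\bar a$, and hence
$\bar a\le1$. This is the argument of~\cite{KM21}, and it shows that
\begin{equation}\label{eq:noworse}
\Aave(\pi_M)\le\Aave(\pi_C).
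\end{equation}
Our main result comes from a choice of $\mathbf{V}(t)$ that is correlated with
the ages.

\begin{framed}
\begin{theorem}\label{thm:main}
For every network of Section~\ref{sec:model}, the policy $\pi_M$ satisfies
\begin{equation}\label{eq:main}
\Aave(\pi_M)\le\left(2-\frac{\bar\eps^{\,2}}{75}\right)\Aaveopt
-\frac{3}{10}\sum_{e\in E}w_e,
\end{equation}
and
\begin{equation}\label{eq:mainpeak}
\Apk(\pi_M)\le\frac{\Apkopt}{1-\bar\eps/25}\le\frac{25}{24}\,\Apkopt.
\end{equation}
In particular, for channels that are independent across links, the factor
in~\eqref{eq:main} is at most $2-(1-\max_e\gamma_e)^2/75$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

Since $\bar\eps$ is a mean, not every link needs to be unreliable. The factor
stays bounded away from $2$ as long as links with a fixed probability of
independent errors account for a fixed share of $\Apkopt$.

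\section{Shadow Network}
\label{sec:shadow}
We first give the intuition. By~\eqref{eq:noworse}, we only need to consider
competing policies whose average age is close to $\Apkopt/2$. Such a policy
delivers on link $e$ almost exactly once every $1/q_e$ slots. To keep this
rhythm, it must quickly retransmit after an error. Suppose we show it the
errors that recently occurred in our own network. Then it spends extra
transmissions on the links where we have failed, and these links tend to be old.
Its decisions thus exhibit feasible sets of large weight, which the max-weight
rule can only improve upon.

\subsection{Construction}
Fix a causal policy $\sigma$ with finite average age. The shadow is a second
copy of the network, scheduled by $\sigma$, and is used only in the analysis.
We call its time units \emph{steps} and mark its variables with a superscript
$\sigma$. For $t=0,\dots,n-1$, we execute shadow steps $2t$ and $2t+1$, and then
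slot $t$ of the real network under $\pi_M$.

In either network, a \emph{trial} of link $e$ is an activation of $e$ with
$C_e=1$. Its \emph{outcome} is $Z_e$, and the link delivers if the outcome is
$1$. Each link has a stack of outcomes, which is initially empty.
\begin{enumerate}
\item When the real network makes a trial of $e$ in a stationary slot, the
outcome is pushed on the stack of $e$.
\item In each step, the shadow chooses its activation set according to $\sigma$
and then draws $\mathbf{C}^\sigma$ afresh. If it makes a trial of $e$ and the
stack of $e$ is nonempty, then $Z^\sigma_e$ is popped from the top of that stack.
In all other cases, $Z^\sigma_e$ is drawn afresh.
\item When the shadow delivers on $e$, the stack of $e$ is emptied.
\end{enumerate}
The shadow has no effect on the real network. Let $\mathcal{R}$ consist of all
coin flips, draws from $\mathbf{x}^\ast$, and vectors $\mathbf{C}(t)$ of the real
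network. Thus $\mathcal{R}$ determines when pushes occur.

\begin{framed}
\begin{lemma}\label{lem:law}
The shadow has the distribution of the network under $\sigma$, and is
independent of $\mathcal{R}$. After any step or slot, given $\mathcal{R}$ and the
shadow's history, the stack lengths are determined and all stack entries are
independent. Each entry in the stack of $e$ is then $0$ with probability
$\eps_e$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:law}.
\end{IEEEproof}

\subsection{Regularity and Weight of the Shadow Schedule}
Fix a link $e$. Let $s_1<\dots<s_{J-1}$ be the steps in which the shadow
delivers on $e$, and put $s_0=0$ and $s_J=2n$. We call $[s_{j-1},s_j)$ the $j$th
\emph{cycle}. Its length is $X_j=s_j-s_{j-1}$, and $\xi_j=q_eX_j-1$ is its
relative deviation from $1/q_e$. For a function $\phi$, write
\begin{equation}
\cyc{\phi(\xi)}=\frac{1}{2q_en}\,\EX{\sum_{j=1}^{J}\phi(\xi_j)},
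\end{equation}
and define
\begin{equation}
r_e=\cyc{1},\qquad\delta_e=\cyc{\xi^2},\qquad
a^\sigma_e=\frac{q_e}{2n}\sum_{s=1}^{2n}\EX{A^\sigma_e(s)}.
\end{equation}
These measure the shadow's delivery rate, irregularity, and age. The next lemma
is the usual lower bound on age~\cite{KSUSM18,TKM20}, with its slack retained.

\begin{framed}
\begin{lemma}\label{lem:regular}
For every link, $\cyc{\xi}=1-r_e$, $r_e\le2+\delta_e$, and
\begin{equation}\label{eq:regular}
2a_e^\sigma\ge1+q_e+\delta_e+(1-r_e).
\end{equation}
Furthermore, $\bar r\le1+o(1)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:regular}.
\end{IEEEproof}

From now on, we take
\begin{equation}
\mathbf{V}(t)=\tfrac12\left[\mathbf{U}^\sigma(2t)+\mathbf{U}^\sigma(2t+1)\right]
\in\mathcal{F}
\end{equation}
in~\eqref{eq:v}. The following estimate is the main step of the proof.

\begin{framed}
\begin{lemma}\label{lem:gain}
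Let $0<\eta\le1/25$. There is a $\mu\in[0,1.2]$, depending only on $\eta$, such
that for every link
\begin{equation}\label{eq:gain}
v_e+2.2\,k_e\ge\frac{1+0.323\,\eps_e}{b}-2.7\eta-\frac{0.99}{\eta}\,\delta_e
-\mu(1-r_e)-17q_e-o(1).
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:gain}.
\end{IEEEproof}

The term $0.323\,\eps_e$ is the gain from the shared errors. The term $2.2\,k_e$
allows for max-weight slots that serve a link just before the shadow does. The
ages of different links need not be independent, and the rates $q_e$ may differ
by arbitrary factors.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Summing~\eqref{eq:age} gives $\sum_{t<n}U_e(t)S_e(t)A_e(t)\le n$. The stationary
slots alone produce $bq_en$ deliveries on $e$ in expectation. Hence
$\Apk_e\le1/(bq_e)$, which proves~\eqref{eq:mainpeak}.

If $\bar\eps=0$, then~\eqref{eq:main} follows from~\eqref{eq:known}
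and~\eqref{eq:noworse}. Otherwise, put
\begin{equation}
\Delta=0.99\,\bar\delta+\eta\mu(1-\bar r)+17\eta\,\bar q .
\end{equation}
By Lemma~\ref{lem:regular}, $\Delta\ge-o(1)$. Average~\eqref{eq:gain} under
$\mathbf{p}$ and multiply by $\eta$. Using $\bar k\ge\eta\bar v$,
$\bar\eps=25\eta$, and $1/b\ge1+\eta$, we obtain
\begin{equation}
(1+2.2\eta)\bar k\ge\eta(1+8.075\eta)(1+\eta)-2.7\eta^2-\Delta-o(1).
\end{equation}
Lemma~\ref{lem:compare} also gives $\bar k\le\eta+b(1-\bar a)$. Therefore
\begin{equation}
b(1+2.2\eta)(1-\bar a)\ge\eta^2(4.175+8.075\eta)-\Delta-o(1).
\end{equation}
Since $1\le b(1+2.2\eta)\le1+1.2\eta$, this implies
\begin{equation}\label{eq:abar}
\bar a\le1-4.175\eta^2+\Delta+o(1)\le\alpha+\Delta+o(1),\qquad
\alpha=1-\frac{\bar\eps^{\,2}}{150}.
\end{equation}
Now $\alpha\ge0.99$, $\eta\mu\le\alpha$, and $17\eta\le0.68\le\alpha-0.3$. Also,
$\bar\delta\ge0$ and $1-\bar r\ge-o(1)$. Thus~\eqref{eq:abar}
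and~\eqref{eq:regular} give
\begin{equation}
\bar a\le\alpha\left[1+\bar q+\bar\delta+(1-\bar r)\right]-0.3\,\bar q+o(1)
\le2\alpha\,\bar a^\sigma-0.3\,\bar q+o(1).
\end{equation}
By Lemma~\ref{lem:law}, $\limsup_n\Apkopt\bar a^\sigma\le\Aave(\sigma)$.
Multiplying by $\Apkopt$ and letting $n\to\infty$, we conclude that
\begin{equation}
\Aave(\pi_M)\le2\alpha\,\Aave(\sigma)-0.3\sum_{e\in E}w_e.
\end{equation}
Taking the infimum over $\sigma$ proves~\eqref{eq:main}.\hfill$\blacksquare$

\section{Conclusion}
We showed that independent channel errors allow a simple policy to beat factor
$2$ for average age under arbitrary interference constraints. Mixing the optimal
stationary policy with a max-weight rule achieves factor $2-\bar\eps^{\,2}/75$,
while keeping peak age within factor $25/24$ of optimal. The result does not
improve on factor $2$ when $\bar\eps=0$, and we do not claim that the constant
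$75$ or the quadratic dependence on $\bar\eps$ is best possible. Whether a gain
linear in $\bar\eps$ can be achieved is left open.

\begin{thebibliography}{99}
\bibitem{Kaul12} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How
often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{Survey} R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano,
and S.~Ulukus, ``Age of information: An introduction and survey,''
\emph{IEEE J. Sel. Areas Commun.}, 2021. arXiv:2007.08564.

\bibitem{TKKM18} R.~Talak, I.~Kadota, S.~Karaman, and E.~Modiano, ``Scheduling
policies for age minimization in wireless networks with unknown channel
state,'' in \emph{Proc. IEEE ISIT}, 2018. arXiv:1805.06752.

\bibitem{TKM20} R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing information
freshness in wireless networks under general interference constraints,''
\emph{IEEE/ACM Trans. Netw.}, 2020. arXiv:1803.06467.

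\bibitem{KSUSM18} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and
E.~Modiano, ``Scheduling policies for minimizing age of information in
broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2018.
arXiv:1801.01803.

\bibitem{KM21} I.~Kadota and E.~Modiano, ``Minimizing the age of information in
wireless networks with stochastic arrivals,'' \emph{IEEE Trans. Mobile
Comput.}, 2021. arXiv:1905.07020.

\bibitem{KSY00} C.~Kenyon, N.~Schabanel, and N.~Young, ``Polynomial-time
approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000.
arXiv:cs/0205012.

\bibitem{MKAE21} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the
optimality of the Whittle's index policy for minimizing the age of
information,'' \emph{IEEE Trans. Wireless Commun.}, 2021.

\bibitem{RNT26} A.~R. Rajagopalan, J.~Ni, and V.~Tripathi, ``Optimizing
information freshness for wireless local area networks with multiple APs,''
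arXiv:2604.23796, 2026.

\bibitem{Neely10} M.~J. Neely, \emph{Stochastic Network Optimization with
Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{HXCW23} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Restless bandits with
average reward: Breaking the uniform global attractor assumption,'' in
\emph{Proc. NeurIPS}, 2023.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{pf:compare}
Let $I_e(t)$ indicate that slot $t$ is stationary and link $e$ delivers in it.
This event has probability $\beta_e=bq_e$, independently of the past.
Equation~\eqref{eq:age} reads
\begin{equation}\label{eq:split}
A_e(t+1)=1+(1-I_e(t))A_e(t)-K_e(t).
\end{equation}
Taking expectations and summing over $t<n$ gives
$1-ba_e-k_e=(\EX{A_e(n)}-1)/n\ge0$. Hence $b\bar a+\bar k\le1$.

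Since $p_e\gamma_e=w_e/(f^\ast_e\Apkopt)$, the max-weight rule maximizes
$\sum_{e\in m}p_e\gamma_eA_e(t)$. Therefore
\begin{equation}
\EX{\sum_{e}p_eK_e(t)}
=\eta\,\EX{\max_{m\in\mathcal{A}}\sum_{e\in m}p_e\gamma_eA_e(t)}
\ge\eta\,\EX{\sum_ep_e\gamma_eV_e(t)A_e(t)},
\end{equation}
because $\mathbf{V}(t)\in\mathcal{F}$ on every sample path. This proves
$\bar k\ge\eta\bar v$.

Finally, let $B_e(t)$ be the age that counts only deliveries in stationary
slots:
\begin{equation}\label{eq:B}
B_e(0)=1,\qquad B_e(t+1)=1+(1-I_e(t))B_e(t).
\end{equation}
Then $A_e(t)\le B_e(t)$, and $B_e(t)$ is distributed as $\min\{G_e,t+1\}$, where
$G_e$ is geometric with mean $1/\beta_e$. So the age vectors are tight and
uniformly integrable. The process $\mathbf{A}(t)$ is a time-homogeneous Markov
chain on a countable set, and hence the time averages of its state probabilities
converge. It follows that each $a_e$ converges, with limit $q_e\Aave_e$. This
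gives the last claim.

\subsection{Proof of Lemma~\ref{lem:law}}
\label{pf:law}
Condition on $\mathcal{R}$. We prove the claim about the stacks by induction
over steps and slots. It holds initially, as the stacks are empty.

In a real slot $t$, the links that receive a push are determined by
$\mathcal{R}$. The pushed values $Z_e(t)$ are independent of each other, of
$\mathcal{R}$, and of everything that precedes the slot. The shadow's history
does not change, so the claim is preserved.

In a shadow step, the activation set is generated from the shadow's history and
its own randomness, and $\mathbf{C}^\sigma$ is fresh. Conditioning on these does
not alter the distribution of the stacks. Each $Z^\sigma_e$ is then either the
top entry of its own stack or a fresh variable. Thus $\mathbf{Z}^\sigma$ has the
correct product distribution and is independent of the entries that remain. The
new history determines which stacks are emptied, so the claim is again
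preserved.

This also shows that, given $\mathcal{R}$ and the shadow's history, each step
has the distribution prescribed by $\sigma$ and the channel model. That
distribution does not depend on $\mathcal{R}$, which proves the first assertion.

\subsection{Proof of Lemma~\ref{lem:regular}}
\label{pf:regular}
Since $\sum_jX_j=2n$, we have $\cyc{\xi}=1-r_e$ and
\begin{equation}\label{eq:delta}
\delta_e=\frac{q_e}{2n}\EX{\sum_jX_j^2}-2+r_e.
\end{equation}
In particular, $r_e\le2+\delta_e$. For $s_{j-1}<s\le s_j$ we have
$A^\sigma_e(s)\ge s-s_{j-1}$. Hence
\begin{equation}
2a^\sigma_e\ge\frac{q_e}{2n}\EX{\sum_jX_j(X_j+1)}=\delta_e+2-r_e+q_e,
\end{equation}
which is~\eqref{eq:regular}. By Lemma~\ref{lem:law},
$\EX{J}=1+\gamma_e\sum_{s<2n}\EX{U^\sigma_e(s)}$. Using~\eqref{eq:kkt}, we get
\begin{equation}
\bar r=\frac1{2n}\sum_{s<2n}\EX{\sum_e\frac{p_e}{f^\ast_e}U^\sigma_e(s)}+o(1)
\le1+o(1).
\end{equation}

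\subsection{Proof of Lemma~\ref{lem:gain}}
\label{pf:gain}
Fix a link and drop its subscript. Write $x^+=\max\{x,0\}$ and
$x^-=\max\{-x,0\}$, and set
\begin{equation}
\kappa=\frac{0.98}{\eta},\qquad\mu=1.175-\frac{2.81}{4\kappa}\in[0,1.2].
\end{equation}
We will use the inequality $xx'\le\kappa x^2+x'^2/(4\kappa)$. Together with
$\cyc{\xi}=1-r$, $\cyc{1}=r$, and $1.675^2\le2.81$, it gives
\begin{align}
0\le1.175\cyc{\xi^+}+0.5\cyc{\xi^-}&=1.675\cyc{\xi^-}+1.175(1-r)\nonumber\\
&\le\kappa\cyc{(\xi^-)^2}+\frac{2.81}{4\kappa}+\mu(1-r).\label{eq:amgm}
\end{align}
In particular, $2.7\eta+0.99\delta/\eta+\mu(1-r)\ge0$. If $q>1/12$, then
$17q>1.323/b$, because $b\ge0.96$. In that case~\eqref{eq:gain} follows from
$v,k\ge0$. We therefore assume $q\le1/12$.

The proof has four parts. Part~A fixes constants, Part~B bounds the drift of a
potential $A\cdot h$, Part~C bounds the mean of $h$, and Part~D charges the
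remaining errors to $\delta$.

\medskip
\emph{Part A: Constants.} Let $\zeta=1-\eps>0$, $\beta=bq$, $\rho=1-\beta$, and
$T=\lceil(1+q)/(2q)\rceil$. Then
\begin{equation}\label{eq:T}
1+q\le2qT\le1+3q,
\end{equation}
so $T$ is about the number of real slots in a cycle of $1/q$ steps. Define
\begin{equation}
z=\beta T,\qquad y=\frac z\rho,\qquad u=\rho^T,\qquad
\tau=\frac{\eps y^2}{4},\qquad c=\frac{u(1+\eps y-\tau)}{1-u}.
\end{equation}
We have $0.48\le z\le0.625$, $y\le12z/11<\ln2$, and
$\exp(-y)\le u\le\exp(-z)$. Thus $u\ge1/2$, and $c\ge1$. Next,
$1+\eps y-\tau\le1+y-y^2/4\le17/16+3y/4$, and $\exp(z)-1\ge1.27z$. Hence
\begin{equation}\label{eq:c}
1\le c\le\frac1{1.27}\left(\frac{17}{16\cdot0.48}+\frac9{11}\right)\le2.4.
\end{equation}

For $0\le d\le T$, let
\begin{equation}
H_d=\rho^d\left(c+1-\tau+\frac{\eps\beta d}{\rho}\right),\qquad\text{and put}\quad
g=\frac1T\sum_{d=0}^{T-1}H_d.
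\end{equation}
The choice of $c$ gives $H_T=c$, and direct substitution gives
\begin{equation}\label{eq:Hdiff}
H_d-H_{d+1}=\beta(H_d-\eps\rho^d)\ge0.
\end{equation}
So $g$ and all the $H_d$ lie in $[c,c+1]$. Summing~\eqref{eq:Hdiff} over $d<T$
yields $1-\tau=zg-\eps(1-u)$, that is,
\begin{equation}
zg=1+\eps\left(1-u-y^2/4\right).
\end{equation}
Now $y^2-z^2=y^2(1-\rho^2)\le2\beta y^2\le q$. The function $1-\exp(-z)-z^2/4$
is increasing on $[0.48,0.625]$ and exceeds $0.323$ at $0.48$.
With~\eqref{eq:T} and $b\ge0.96$, we obtain
\begin{equation}\label{eq:g}
\frac g2\ge\frac{1+0.323\eps-q/4}{b(1+3q)}\ge\frac{1+0.323\eps}{b}-4.4q.
\end{equation}

In each real slot, a $1$ is pushed with probability $\beta$, and a $0$ with
probability $\beta\eps/\zeta$. Given that no $1$ is pushed, a $0$ is pushed with
probability $\nu=\beta\eps/(\zeta\rho)$. Let $N_d$ denote a binomial $(d,\nu)$
variable, independent of everything else. Then
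\begin{equation}\label{eq:tail}
\EX{\zeta N_d}=\frac{\eps\beta d}{\rho},\qquad\EX{(\zeta N_T-1)^+}\le\tau.
\end{equation}
The second claim is trivial if $\eps=0$. Otherwise, note that for $x\ge1$ we have
$x(x-\zeta)\ge(x-1+\eps)^2\ge4\eps(x-1)$. So
$(\zeta N_T-1)^+\le\zeta^2N_T(N_T-1)/(4\eps)$, whose mean is at most
$(\zeta\nu T)^2/(4\eps)=\tau$.

\medskip
\emph{Part B: Drift of the potential.} Attach a timer $d$ to the link. It starts
at $T$, is reset to $T$ whenever the shadow delivers, and is replaced by
$(d-1)^+$ in each real slot. A real slot is \emph{late} if $d=0$ at its start.

We summarize the stack by a number $Y$. If there are $j\ge0$ zeros above its
topmost $1$, let $Y=\zeta j+\zeta$. If it consists of $j\ge0$ zeros only, let
$Y=\zeta j+1$. Equivalently, extend the stack downward with fresh outcomes, and
let $R$ be the position of the first $1$. Then $Y$ is the conditional mean of
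$\zeta R$ given the stack. Define
\begin{equation}
h(Y,d)=\rho^d\Big(c+\EX{\min\{Y+\zeta N_d,\,2\}}\Big),
\end{equation}
where the expectation is over $N_d$ only. This function is nondecreasing and
$1$-Lipschitz in $Y$. Moreover,
\begin{equation}\label{eq:hfacts}
0\le h\le4.4,\qquad h(1,T)\ge c,\qquad h(Y,d)\le c+Y.
\end{equation}
The first claim follows from~\eqref{eq:c}. The second follows
from~\eqref{eq:tail} and $H_T=c$. For the third, use $\eps\le c$ to get
$h\le Y+c\rho^d(1+\beta d/\rho)$, and note that
$1+\beta d/\rho\le(1+\beta/\rho)^d=\rho^{-d}$.

In this part we condition on the entire past of both networks, including the
stack contents. Let $h$ and $h'$ be the values before and after a step or slot.
Suppose first that the shadow makes a trial of the link. There are three cases.
\begin{enumerate}
\item The top entry is $0$. Then $Y$ falls by $\zeta$, so $h'\ge h-\zeta$.
\item The top entry is $1$. Then $h\le c+\zeta$ and $h'=h(1,T)\ge c$.
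\item The stack is empty. Then $h\le c+1$. With probability $\zeta$ the shadow
delivers and $h'\ge c$, and otherwise $h'=h$.
\end{enumerate}
In each case $h$ falls by at most $\zeta$ in conditional expectation. A step
without a trial leaves $h$ unchanged, and no step changes the real age. An
activation is a trial with probability $\gamma/\zeta$, independently of the
past. So steps $2t$ and $2t+1$ together reduce $\EX{Ah}$ by at most
$2\EX{\gamma V(t)A(t)}$.

Next consider real slot $t$. By~\eqref{eq:split} and~\eqref{eq:hfacts},
\begin{equation}
A(t+1)h'\ge h'+A(t)(1-I(t))h'-4.4K(t).
\end{equation}
We have $I(t)=0$ with probability $\rho$. Given this, $Y$ increases by $\zeta$
with probability $\nu$, and is otherwise unchanged. If $d\ge1$, the conditional
mean of $(1-I(t))h'$ is therefore
\begin{equation}
\rho\left[\nu\,h(Y+\zeta,d-1)+(1-\nu)\,h(Y,d-1)\right]=h(Y,d).
\end{equation}
If the slot is late, this mean is at least $\rho h\ge h-4.4\beta$.

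Let $h_t$ be the value of $h$ just after real slot $t$. We add up the above
bounds over all steps and slots. The potential $Ah$ is nonnegative initially,
and its final mean is at most $4.4/\beta$ by~\eqref{eq:B}. Dividing by $n$ gives
\begin{equation}\label{eq:drift}
2v+4.4k+\frac{4.4\beta}{n}\,\EX{\sum_{t\text{ late}}A(t)}
\ge\frac1n\sum_{t<n}\EX{h_t}-o(1).
\end{equation}

\medskip
\emph{Part C: Mean of $h_t$.} Assign real slot $t$ to the cycle that contains
step $2t+1$. Now condition only on the shadow's history through that step. This
determines the index $i\ge1$ of slot $t$ among the real slots of its cycle. The
timer after the slot is $(T-i)^+$.

By Lemma~\ref{lem:law}, the position $R$ after the slot is geometric with mean
$1/\zeta$. Hence $Y$ has mean $1$ and variance at most
$\operatorname{Var}(\zeta R)=\eps$. If $i>T$, the inequality
$(Y-2)^+\le(Y-1)^2/4$ shows that the conditional mean of $h_t$ is at least
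$c+3/4\ge g-1/4$.

Suppose $i\le T$, and let $d=T-i$. Let $F$ be the number of zeros in the stack,
so that $Y\le1+\zeta F$. The stack length is at most the number of pushes in the
last $i$ real slots. That number is binomial $(i,\beta/\zeta)$, because
$\mathcal{R}$ is independent of the shadow. Given also $\mathcal{R}$, the entries
are independently $0$ with probability $\eps$. So $F$ is stochastically dominated
by a binomial $(i,\beta\eps/\zeta)$ variable. Since $\beta\eps/\zeta\le\nu$, the
sum $F+N_d$ is stochastically dominated by $N_T$. By~\eqref{eq:tail}, the mean of
$(Y+\zeta N_d-2)^+$ is at most $\tau$. The conditional mean of $h_t$ is thus at
least $H_d$.

Let $M_j$ be the number of real slots in cycle $j$. Of these, $L_j=(M_j-T)^+$ are
late. Since $H_0+\dots+H_{T-1}=gT$ and $H_d\le g+1$, the above lower bounds for
$i=1,\dots,M_j$ add up to at least $gM_j-(T-M_j)^+-L_j/4$. As $\sum_jM_j=n$, we
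obtain
\begin{equation}\label{eq:mean}
\frac1n\sum_{t<n}\EX{h_t}\ge g-\frac1n\EX{\sum_j(T-M_j)^+}
-\frac1{4n}\EX{\sum_jL_j}.
\end{equation}

\medskip
\emph{Part D: Short and long cycles.} The number $M_j$ counts the odd integers
among $X_j$ consecutive ones, so $|M_j-X_j/2|\le1/2$. By~\eqref{eq:T},
\begin{equation}\label{eq:round}
L_j\le\frac{\xi_j^+}{2q},\qquad(T-M_j)^+\le\frac{\xi_j^-}{2q}+2.
\end{equation}
Using $r\le2+\delta$ and $q\le1/12$, we get
\begin{equation}\label{eq:short}
\frac1n\EX{\sum_j(T-M_j)^+}\le\cyc{\xi^-}+4qr\le\cyc{\xi^-}+8q+\frac\delta3.
\end{equation}
For a real slot $t$ in cycle $j$, set $\theta(t)=L_j/M_j\in[0,1]$. Then
$\sum_t\theta(t)=\sum_jL_j$. If $L_j>0$, then $M_j>T\ge1/(2q)$.
So~\eqref{eq:round} gives
\begin{equation}\label{eq:theta}
\frac1n\sum_{t<n}\EX{\theta(t)}\le\cyc{\xi^+},\qquad
\frac1n\sum_{t<n}\EX{\theta(t)^2}\le\cyc{(\xi^+)^2}.
\end{equation}

By~\eqref{eq:B}, $B(t)-t$ is nonincreasing. In a cycle with $L_j>0$, its average
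over the last $L_j$ slots is therefore at most its average over all $M_j$ slots.
The two corresponding averages of $t$ differ by $T/2$. Hence, on every sample
path,
\begin{equation}\label{eq:long}
\sum_{t\text{ late}}A(t)\le\sum_{t\text{ late}}B(t)
\le\sum_{t<n}\theta(t)\left(B(t)+\frac T2\right).
\end{equation}
Substitute~\eqref{eq:mean},~\eqref{eq:short}, and~\eqref{eq:long}
into~\eqref{eq:drift}, and divide by $2$. This yields
\begin{equation}\label{eq:almost}
v+2.2k\ge\frac g2-D-o(1),
\end{equation}
where
\begin{equation}
D=\frac1n\sum_{t<n}\EX{\theta(t)\left(2.2\beta B(t)+1.1z+\tfrac18\right)}
+0.5\cyc{\xi^-}+4q+\frac\delta6.
\end{equation}
Put $W(t)=2.2\beta B(t)-0.5$. By~\eqref{eq:T}, $1.1z\le0.55+1.65q$. Using
$\theta\le1$ and~\eqref{eq:theta}, we find
\begin{equation}
D\le\frac1n\sum_{t<n}\EX{\theta(t)W(t)}+1.175\cyc{\xi^+}+0.5\cyc{\xi^-}
+5.65q+\frac\delta6.
\end{equation}
As $t\to\infty$, the mean of $\beta B(t)$ tends to $1$ and its variance to
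$\rho$. So $\EX{W(t)^2}\to2.2^2\rho+1.7^2\le7.73$. Applying
$\theta W\le\kappa\theta^2+W^2/(4\kappa)$, and then~\eqref{eq:theta}
and~\eqref{eq:amgm}, gives
\begin{align}
D&\le\left(\kappa+\frac16\right)\delta+\frac{10.54}{4\kappa}+\mu(1-r)+5.65q+o(1)
\nonumber\\
&\le\frac{0.99}{\eta}\,\delta+2.7\eta+\mu(1-r)+5.65q+o(1).\label{eq:D}
\end{align}
Finally, insert~\eqref{eq:g} and~\eqref{eq:D} into~\eqref{eq:almost}. Since
$4.4+5.65\le17$, we arrive at~\eqref{eq:gain}.

\end{document}
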